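# Generic limits of magnitude at compact metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katsumasa, Roff and Yoshinaga showed that magnitude is nowhere continuous on finite metric spaces, and suggested that its discontinuities are too rare to appear in data. We test this suggestion on random samples from compact spaces. It fails for a union of three line segments in $\ell_\infty^3$: the magnitude of $n$ independent uniform points converges in law to a non-degenerate Cauchy distribution. We then prove a Cauchy law for every compact metric measure space, provided the distances carry small random errors. This gives a necessary and sufficient condition for the magnitudes of such samples to converge, and a notion of magnitude that extends both that of Meckes and that of Willerton. For the three segments, this magnitude is a non-real complex number.

## 1. Introduction

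The *magnitude* of a finite metric space $Y$ is the number $|Y|=\mathbf 1^\top Z_Y^{-1}\mathbf 1$, where the *similarity matrix* $Z_Y=(e^{-d(y,y')})$ is assumed invertible. Leinster [11] introduced it as a relative of the Euler characteristic. It is now used in data analysis to measure the diversity of a point cloud.

Leinster observed [11, §3] that the magnitude of a compact space $X$ cannot be defined as a limit along arbitrary finite spaces converging to $X$, because the answer depends on the sequence. There are two standard substitutes.

- If $X$ is *positive definite*, meaning that all its finite subspaces have positive definite similarity matrices, then $|X|$ is the supremum of their magnitudes. See Meckes [12].
- If $X$ carries a *weight measure*, a finite signed measure $w$ with $\int e^{-d(x,y)}\,dw(y)=1$ for all $x$, then $|X|=w(X)$. Willerton [16] treated homogeneous manifolds in this way.

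The two agree where both apply. Outside the positive definite class, we know of no general theorem relating $w(X)$ to the magnitudes of finite approximations. A third definition, by a series of integrals over geodesics, was recently proposed by Hashimoto [5].

Katsumasa, Roff and Yoshinaga [9] proved that magnitude is nowhere continuous on the Gromov–Hausdorff space of finite metric spaces. They argued that applications need only *generic* continuity and, extending [15], established it along generic lines converging to a finite space with invertible similarity matrix. Yoshinaga [17] has since proved approximate continuity at such spaces when the number of approximating points is fixed. Ordinary continuity holds under positivity assumptions: on spaces with non-negative weightings [7], and at finite subsets of $\ell_1^N$ [8] or of any finite-dimensional positive definite normed space [13].

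A data set, however, is usually a growing sample from an infinite space, and its metric need not be positive definite. In this paper we ask what magnitude does along such a sequence.

### Summary of results

For $\operatorname{Im}\zeta\ge0$, let $\mathrm{Cauchy}(\zeta)$ be the law of $\operatorname{Re}\zeta+(\operatorname{Im}\zeta)\,\mathcal C$, where $\mathcal C$ has density $1/(\pi(1+x^2))$. For real $\zeta$ it is a point mass. We write $\Rightarrow$ for convergence in law.

Our first result is negative. Fix $L>\frac12\log2$. Let $X_L\subset\ell_\infty^3$ be the union of the three segments
$$[-L,L]\cdot(1,1,0),\qquad[-L,L]\cdot(1,-1,0),\qquad[-L,L]\cdot(0,0,1),$$
regarded as six *legs* meeting at the origin. Put
$$\zeta_L=1+\int_1^{e^L}\frac{3x-4}{x^2-2}\,dx,$$
where the path passes below the pole at $\sqrt2$. Thus $\operatorname{Im}\zeta_L=\pi(\frac32-\sqrt2)>0$.

**Theorem A.** *Let $\mu$ be a probability measure on $X_L$ with a positive Lipschitz density on each closed leg, such as normalized length. Let $Y_n$ consist of the first $n$ terms of a sequence of independent points with law $\mu$. Then*
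$$|Y_n|\Rightarrow\mathrm{Cauchy}(\zeta_L).$$
*Almost surely, $Y_n\to X_L$ in the Hausdorff metric while the sequence $(|Y_n|)$ is dense in $\mathbb R$.*

So the instability of magnitude can occur with probability one. This cannot happen in a normed plane, since every normed plane is positive definite [12].

The second result shows that the Cauchy distribution is not special to this example. Let $X$ be any compact metric space and $\mu$ a probability measure of full support. Call a positive sequence $\sigma_n\to0$ *admissible* if
$$\frac n{\log n}\,\inf_{x\in X}\mu\big(B(x,\varepsilon\sigma_n)\big)\to\infty\qquad\text{for every }\varepsilon>0.$$
Every sequence that tends to zero slowly enough is admissible. On a closed Riemannian $D$-manifold with normalized volume, the condition is $\sigma_n\gg(\log n/n)^{1/D}$.

Draw $x_1,x_2,\dots$ from $\mu$, and draw $\xi_0$ and $\xi_{ij}=\xi_{ji}$ uniformly from $[1,2]$, all independently. The *noisy sample* $\widetilde Y_n$ is the set $\{1,\dots,n\}$ with distances
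$$d(x_i,x_j)+\sigma_n(\xi_0+\xi_{ij})\qquad(i\ne j).$$
Each distance thus carries a systematic error and an individual error. All errors lie in $[2\sigma_n,4\sigma_n]$, so $\widetilde Y_n$ is a metric space, and almost surely $\widetilde Y_n\to X$ in the Gromov–Hausdorff topology.

Let $T$ be the operator on $L^2(\mu)$ with kernel $k(x,y)=e^{-d(x,y)}$. Let $g$ be the unique positive continuous solution of $g(x)=\int k(x,y)^2g(y)^{-1}\,d\mu(y)$ (Lemma 4.1). For $\eta>0$ define
$$m(\eta)=\int(T-i\eta g)^{-1}1\,d\mu.$$
This number has positive imaginary part.

**Theorem B.** *For every $(X,\mu)$ and every admissible $(\sigma_n)$, put $\eta_n=\sigma_n/\sqrt{12n}$ and $\alpha_n=e^{-\sigma_n\xi_0}\,\mathbb Ee^{-\sigma_n\xi_{12}}=1+O(\sigma_n)$. Then*
$$\frac{\alpha_n|\widetilde Y_n|-\operatorname{Re}m(\eta_n)}{\operatorname{Im}m(\eta_n)}\Rightarrow\mathrm{Cauchy}(i).$$
*Consequently, $|\widetilde Y_n|\Rightarrow\mathrm{Cauchy}(\zeta)$ for every admissible sequence if and only if $m(\eta)\to\zeta$ as $\eta\downarrow0$.*

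When $\lim_{\eta\downarrow0}m(\eta)$ exists in $\mathbb C$, we call it the *generic magnitude* $|X|_\mu$. The magnitudes of noisy samples converge in probability to a common constant exactly when $|X|_\mu$ exists and is real. The third result computes it.

**Theorem C.**

1. *If $X$ is positive definite and $|X|<\infty$, then $|X|_\mu=|X|$ for every $\mu$.*
2. *If $X$ has a weight measure $w$ with density in $L^2(\mu)$, then $|X|_\mu=w(X)$.*
3. *If $\mu$ is as in Theorem A, then $|X_L|_\mu=\zeta_L$.*

Part (2) needs no positivity, and every weight measure satisfies its hypothesis for some $\mu$. For a compact homogeneous space with its invariant measure, it shows that Willerton's value $1/\int e^{-d(x,y)}\,d\mu(y)$ is the limit in probability of the magnitudes of noisy samples. For a finite space with a weighting, it gives generic continuity, in probability, with an unbounded number of points. Part (3) shows that exact and noisy samples of $X_L$ have the same limit law.

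Several of our tools come from elsewhere. The link between Herglotz functions and Cauchy laws goes back to Boole, and we use it in the spirit of Aizenman and Warzel [2]. The deformation in Section 3 is a form of complex scaling [1]. Section 4 adapts the cumulant method for random matrices [10, 6] and the quadratic vector equation [3]. The trial function in Section 5 is the classical critical-layer profile of hydrodynamic stability [4].

### Open questions

The proof of Theorem B uses both kinds of error, while Theorem A needs neither.

**Question 1.1.** Do the magnitudes of exact samples from a compact homogeneous Riemannian manifold converge in probability to Willerton's value?

**Question 1.2.** Does every closed Riemannian manifold, and every convex body in $\ell_\infty^3$, have a generic magnitude with respect to normalized volume? When is it real?

## 2. Herglotz functions produce Cauchy laws

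All forms below are bilinear, even over $\mathbb C$. If a quadratic polynomial has non-degenerate quadratic part, $\operatorname{stat}$ denotes its value at its unique critical point. Thus $|Y|=\operatorname{stat}_v(2\cdot\mathbf 1^\top v-v^\top Z_Yv)$. For a symmetric invertible operator $S$ and any trial vector $v$, we have
$$u^\top S^{-1}u=u^\top v+v^\top r+r^\top S^{-1}r,\qquad r=u-Sv.\tag{2.1}$$

The following lemma reduces our limit theorems to estimates away from the real axis.

**Lemma 2.1.** *Let $f_n$ be rational functions with real coefficients, with $\operatorname{Im}f_n\ge0$ on $\{\operatorname{Im}z>0,\ |z|<r_n\}$, where $r_n\to\infty$. Suppose $f_n(iy)\to\zeta$ for every rational $y>0$. If $U$ is a real random variable with a density, then $f_n(U)\Rightarrow\mathrm{Cauchy}(\zeta)$.*

*The same holds for random $f_n$ independent of $U$, if the first hypothesis holds with probability tending to one and the second holds in probability.*

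*Proof.* Fix $\tau>0$. The functions $e^{i\tau f_n}$ are holomorphic and bounded by $1$ on the half-discs. By Vitali's theorem they converge locally uniformly to $e^{i\tau\zeta}$. The integral of $e^{i\tau f_n}$ over a real interval $[a,b]$ equals its integral over the semicircle above it, so it tends to $(b-a)e^{i\tau\zeta}$ by bounded convergence.

Step functions are dense in $L^1$, so $\mathbb Ee^{i\tau f_n(U)}\to e^{i\tau\zeta}$. This is the characteristic function of $\mathrm{Cauchy}(\zeta)$ at $\tau$. For random $f_n$, pass to subsequences along which the hypotheses hold almost surely, and condition on the functions. ∎

## 3. Magnitude is not generically continuous on three line segments

We first express magnitude in terms of step functions. Put $R=e^L$, and label the point at distance $s$ from the origin on leg $a$ by $(a,x)$, where $x=e^s\in[1,R]$. Declare each of the four horizontal legs adjacent to each of the two vertical legs. Let $A$ be the adjacency matrix of this graph $K_{4,2}$, and set $Q(x)=2xI+A$.

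Points at radii $s,s'$ are at distance $|s-s'|$ on the same leg, $\max(s,s')$ on adjacent legs, and $s+s'$ otherwise. So for $p=(a,x)$ and $p'=(a',x')$,
$$xx'e^{-d(p,p')}=1+\int_1^{\min(x,x')}Q_{aa'}(u)\,du.$$
For $F,H\colon[1,R]\to\mathbb C^6$ define
$$\ell(F)=\mathbf 1^\top F(1),\qquad b(F)=\int_1^R\mathbf 1^\top F\,dx,\qquad B(F,H)=\int_1^RF^\top QH\,dx.$$
Let $e_p$ be the indicator of $[1,x)$, placed in component $a$. To a measure $\nu$ with no atom at the origin, associate $F=\int x^{-1}e_p\,d\nu(p)$. If $H$ corresponds to $\nu'$, then
$$\nu(X_L)=\ell(F)+b(F),\qquad\iint e^{-d}\,d\nu\,d\nu'=\ell(F)\ell(H)+B(F,H).\tag{3.1}$$

The eigenvalues of $A$ are $\pm\sqrt8$ and $0$. Let $v$ be a unit eigenvector for $-\sqrt8$, let $\Pi$ be the orthogonal projection onto $v^\perp$, and write $r=x-\sqrt2$. Then $Qv=2rv$, while $Q\ge2$ on $v^\perp$. Direct calculation gives
$$\mathbf 1^\top Q(x)^{-1}\mathbf 1=\frac{3x-4}{x^2-2},\qquad\text{and in particular}\quad\mathbf 1^\top Q(1)^{-1}\mathbf 1=1.\tag{3.2}$$

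For finite $Y\subset X_L\setminus\{0\}$, let $\mathcal V(Y)$ be the span of the $e_p$ with $p\in Y$, and let $B_Y$ be the matrix of $B$ in this basis. With $J$ the all-ones matrix, put
$$M_\kappa(Y)=\operatorname*{stat}_{F\in\mathcal V(Y)}\big(2b(F)-B(F,F)-\kappa(\ell(F)-1)^2\big),\qquad D(Y)=\frac{\det(B_Y+J)}{\det B_Y}.$$
The two determinants are positive multiples of $\det Z_Y$ and $\det Z_{Y\cup\{0\}}$. Once the legs and the order of the radii are fixed, they are polynomials in the coordinates $x$. They are non-zero for widely separated points on the extended legs, and hence are almost surely non-zero for $Y_n$.

By (3.1), $|Y|=1+M_1(Y)$. If $F_0$ is the critical point for $\kappa=0$, the formula for a rank-one perturbation gives $M_0-M_\kappa=(1-\ell(F_0))^2/(D-1+\kappa^{-1})$. Therefore
$$M_1-M_\kappa=(1-\kappa^{-1})(M_0-M_\kappa)/D.\tag{3.3}$$

Next we deform the sample. Put $x_*=(\sqrt2+R)/2$. Let $\varphi$ be the continuous function that equals $x-1$ on $[1,x_*]$ and is linear on $[x_*,R]$, with $\varphi(R)=0$. For small real $\theta$, let $Y^\theta$ be the image of $Y$ under $x\mapsto x+\theta\varphi(x)$ on every leg.

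This map multiplies the density of $\mu$ by $1+O(\theta)$. The $\chi^2$-divergence between the laws of $Y_n^\theta$ and $Y_n$ is thus at most $(1+O(\theta^2))^n-1$, and so
$$d_{\mathrm{TV}}(Y_n^\theta,Y_n)\to0\qquad\text{uniformly for }|\theta|\le n^{-0.51}.\tag{3.4}$$

For small complex $\theta$, put $j_\theta=(1+\theta\varphi')/(1+\theta)$ and
$$b_\theta(F)=\int j_\theta\,\mathbf 1^\top F\,dx,\qquad B_\theta(F,H)=\int j_\theta\,F^\top Q(x+\theta\varphi)H\,dx,$$
$$N_\kappa(\theta)=\operatorname*{stat}_{F\in\mathcal V(Y_n)}\big(2b_\theta(F)-B_\theta(F,F)-\kappa(\ell(F)-1)^2\big)\qquad(\kappa=0,1).$$
Each $N_\kappa$ is a rational function with real coefficients. For real $\theta$, a change of variable gives
$$M_{\kappa(1+\theta)}(Y_n^\theta)=(1+\theta)N_\kappa(\theta).\tag{3.5}$$

Let $\omega=n^{-0.55}$, and let $U$ be uniform on $[0,1]$ and independent of the sample. By (3.4), a deformation of size $\omega$ is statistically invisible. The first proposition below says that it nevertheless randomizes the magnitude completely. The second controls the effect of the origin, which is absent from the sample.

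**Proposition 3.1.** *For $\kappa=0,1$, we have $N_\kappa(\omega U)\Rightarrow\mathrm{Cauchy}(\zeta_L-1)$.*

**Proposition 3.2.** *With probability tending to one, $|D(Y_n)|\ge n^{-0.53}$.*

We deduce the theorem first.

*Proof of Theorem A.* Take $\theta=\omega U$. By (3.3) and (3.5),
$$|Y_n^\theta|=1+(1+\theta)N_1(\theta)+\frac{\theta\,(N_0(\theta)-N_1(\theta))}{D(Y_n^\theta)}.$$
By Proposition 3.1, $N_0(\theta)$ and $N_1(\theta)$ are tight. By Proposition 3.2 and (3.4), $\theta/D(Y_n^\theta)\to0$ in probability. Hence $|Y_n^\theta|\Rightarrow\mathrm{Cauchy}(\zeta_L)$, and (3.4) transfers this to $|Y_n|$.

For each non-empty open interval with rational endpoints, the event that $|Y_n|$ visits it infinitely often now has positive probability. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. Hausdorff convergence holds because $\mu$ has full support. ∎

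Both propositions rest on one inequality. Set
$$h=n^{-1}\log^2n,\qquad\delta=n^{-1/4}.$$
The sample cuts each leg $[1,R]$ into *cells*. The space $\mathcal V=\mathcal V(Y_n)$ consists of the functions whose $a$-th component is constant on each cell of leg $a$ and zero on the last. With probability tending to one, every cell has length at most $h$. We assume this, and that $n$ is large, for the rest of the section. Positive constants $c,C$ do not depend on $n$ or the sample.

Let $\chi$ equal $0$ for $r\le-2\delta$, equal $1$ for $r\ge-\delta$, and be linear in between. Let $\tilde\chi(x)$ be the diagonal matrix whose $a$-th entry is the value of $\chi$ at the left end of the cell of leg $a$ containing $x$. Define
$$\|F\|_*^2=\int(x-1)|F|^2\,dx+\delta^{-1}\int\chi\,|\Pi F|^2\,dx.$$

**Lemma 3.3.** *There is a constant $c_1\in(0,1)$ with the following property. Let $|\theta|\le\delta$ and $y=\operatorname{Im}\theta>0$. Put $\gamma=c_1y/\delta$ and, for $F\in\mathcal V$, put $F^\sharp=(1+i\gamma\tilde\chi)\overline F\in\mathcal V$. Then*
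$$\ell(F^\sharp)=\overline{\ell(F)},\qquad\|F^\sharp\|_*\le C\|F\|_*,\qquad\operatorname{Im}B_\theta(F,F^\sharp)\ge cy\|F\|_*^2.$$
*In particular, $B_\theta+\kappa\,\ell\otimes\ell$ is non-degenerate on $\mathcal V$ for real $\kappa$.*

*Proof.* The first claim holds because $\tilde\chi(1)=0$. The difference $\tilde\chi-\chi I$ has norm at most $h/\delta$ and is supported in $|r|\le2\delta$. So $|F^\sharp|\le2|F|$ and $|\Pi F^\sharp|\le2|\Pi F|+(h/\delta)|F|$, which gives the second claim.

Replacing $\tilde\chi$ by $\chi$ changes $B_\theta(F,F^\sharp)$ by at most $C\gamma(h/\delta)\|F\|_*^2=o(y)\|F\|_*^2$. It therefore suffices to bound from below the imaginary part of
$$j_\theta(1+i\gamma\chi)\big(F^*QF+2\theta\varphi|F|^2\big).$$

On $[1,x_*]$ we have $j_\theta=1$, and $F^*QF\ge2|\Pi F|^2-4\delta|F|^2$ wherever $\chi\ne0$. The imaginary part is thus at least
$$2y(x-1)|F|^2+\gamma\chi\big(2|\Pi F|^2-C\delta|F|^2\big).$$
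Since $\chi\le C(x-1)$, this is at least $y(x-1)|F|^2+2\gamma\chi|\Pi F|^2$ if $c_1$ is small.

On $[x_*,R]$ we have $\chi=1$ and $Q\ge c$. Here $j_\theta(F^*QF+2\theta\varphi|F|^2)$ has real part at least $c|F|^2$ and imaginary part $O(y)|F|^2$. As $y=o(\gamma)$, multiplying by $1+i\gamma$ gives imaginary part at least $c\gamma|F|^2$. ∎

*Proof of Proposition 3.1.* We verify the two hypotheses of Lemma 2.1. Let $\theta$ be as in Lemma 3.3, and let $F$ be the critical point defining $N_\kappa(\theta)$. Then
$$B_\theta(F,H)+\kappa(\ell(F)-1)\ell(H)=b_\theta(H)\qquad(H\in\mathcal V),\tag{3.6}$$
and $N_\kappa(\theta)=b_\theta(F)+\kappa(\ell(F)-1)$. Taking $H=F^\sharp$ gives
$$\operatorname{Im}N_\kappa(\theta)=\operatorname{Im}\big(b_\theta(F^\sharp)-\overline{b_\theta(F)}\big)-\operatorname{Im}B_\theta(F,F^\sharp).$$
The integrand of the difference in parentheses vanishes for $r\le-2\delta$ and is $O(\gamma|F|)$ elsewhere. Hence
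$$\operatorname{Im}N_\kappa(\theta)\le C\gamma\|F\|_*-cy\|F\|_*^2\le C_1y/\delta^2.$$
So $f_n(z)=C_1\omega\delta^{-2}z-N_\kappa(\omega z)$ has non-negative imaginary part on the upper half-disc of radius $\delta/\omega\to\infty$. Note that $\omega\delta^{-2}\to0$.

Now take $\theta=i\omega t$ with $t>0$ fixed, and allow constants to depend on $t$. The function $F^\theta=Q(x+\theta\varphi)^{-1}\mathbf 1$ satisfies $B_\theta(F^\theta,H)=b_\theta(H)$ for all $H\in L^2$. The path $x+\theta\varphi(x)$ passes above $\sqrt2$, so (3.2) gives
$$b_\theta(F^\theta)=(\overline{\zeta_L}-1)/(1+\theta).$$

Let $\tilde F\in\mathcal V$ agree with $F^\theta$, in each component, at the left end of every cell but the last. Then $\ell(\tilde F)=1$ by (3.2). Put $E=F^\theta-\tilde F$ and $G=F-\tilde F$. Equation (3.6) becomes
$$B_\theta(G,H)+\kappa\ell(G)\ell(H)=B_\theta(E,H)\qquad(H\in\mathcal V),\tag{3.7}$$
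and completing the square gives
$$N_\kappa(\theta)=b_\theta(F^\theta)-B_\theta(E,E)+B_\theta(E,G).$$
We show that the last two terms tend to zero.

The derivative of $F^\theta$ is $O((|r|+\omega)^{-2})$. Hence $|E|\le C\min(h,x-1)(|r|+\omega)^{-2}$ on $[1,R-h]$, and $|E|\le C$ on $[R-h,R]$. In particular $|B_\theta(E,E)|\le C(h^2\omega^{-3}+h)\to0$.

For $|r|\le\delta$ we have $\chi=1$ and $|Q(x+\theta\varphi)H|\le C(|\Pi H|+\delta|H|)$. By Cauchy–Schwarz, $|B_\theta(E,H)|\le C\rho\|H\|_*$, where
$$\rho^2=\int_{|r|>\delta}\frac{|E|^2}{x-1}\,dx+\delta\int_{|r|\le\delta}|E|^2\,dx\le C(h+\delta h^2\omega^{-3})=o(\omega).$$
Taking $H=G^\sharp$ in (3.7) and applying Lemma 3.3 gives $\|G\|_*\le C\rho/\omega$. So $|B_\theta(E,G)|\le C\rho^2/\omega\to0$.

Therefore $f_n(it)\to1-\overline{\zeta_L}$. Lemma 2.1 and the symmetry of the Cauchy law finish the proof. ∎

*Proof of Proposition 3.2.* Let $p$ be the sample point nearest the origin, let $x_1<x_2$ be the two smallest $x$-coordinates, and put $Y^-=Y_n\setminus\{p\}$.

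Condition on $Y^-$ and on the leg of $p$. Then $x_1$ has density at most $C/(x_2-1)$ on $(1,x_2)$. The function $P(x_1)=\det(B_{Y_n}+J)$ is a polynomial of degree at most $4$, and $P(1)=\det B_{Y^-}$. By Remez's inequality, a non-zero polynomial of degree at most $4$ is smaller in modulus than $\varepsilon$ times its maximum modulus on at most a proportion $C\varepsilon^{1/4}$ of an interval. So, with probability tending to one,
$$|D(Y_n)|\ge n^{-0.01}/|q(Y_n)|,\qquad\text{where }q(Y_n)=\det B_{Y_n}/\det B_{Y^-}.$$
It remains to show that $n^{-0.52}q(Y_n)\to0$ in probability.

Being a Schur complement, $q(Y_n)$ is the stationary value of $B(G,G)$ on $e_p+\mathcal V(Y^-)$. Let $q_\theta$ be the corresponding value for $B_\theta$, so that $q(Y_n^\theta)=(1+\theta)q_\theta$ for real $\theta$.

Take $\theta$ as in Lemma 3.3. Since $\tilde\chi$ vanishes near $x_1$, the operation $\sharp$ preserves both $\mathcal V(Y^-)$ and $e_p+\mathcal V(Y^-)$. So the critical point $G$ exists, and
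$$q_\theta=B_\theta(G,e_p)=B_\theta(G,G^\sharp).$$
As $G$ is constant on $[1,x_1)$, we obtain
$$cy\|G\|_*^2\le\operatorname{Im}q_\theta\le|q_\theta|\le C(x_1-1)|G(1)|\le C\|G\|_*.$$
Hence $\operatorname{Im}q_\theta\ge0$ and $|q_\theta|\le C/y$. Lemma 2.1 applies to $f_n(z)=n^{-0.52}q_{n^{-0.51}z}$ with $\zeta=0$, and (3.4) gives the claim. ∎

## 4. Noisy samples from any compact space obey a Cauchy law

We now consider an arbitrary pair $(X,\mu)$. The notation of Section 3 is not used here. Put $k_0=e^{-\operatorname{diam}X}$.

**Lemma 4.1.** *Let $t\ge0$, and let $\Omega\colon X\to\mathbb C$ be continuous, with $\operatorname{Im}\Omega>0$ and*
$$\Omega(x)=it-\int\frac{k(x,y)^2}{\Omega(y)}\,d\mu(y).\tag{4.1}$$
*Then $\Omega$ is purely imaginary and $\operatorname{Im}\Omega\ge k_0^2$. For $t=0$ there is exactly one solution, which we denote by $ig$.*

*Proof.* Separating real and imaginary parts shows that $q=\operatorname{Re}\Omega/\operatorname{Im}\Omega$ satisfies $q(x)=-\int q\,dP_x$, where $P_x$ is a positive measure of full support and mass at most $1$. At a point $x_0$ maximizing $|q|$, this forces $q\equiv-q(x_0)$. Hence $q=0$.

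Put $I=\int(\operatorname{Im}\Omega)^{-1}d\mu$. Then $k_0^2(t+I)\le\operatorname{Im}\Omega\le t+I$. The upper bound gives $I(t+I)\ge1$, so $t+I\ge1$ and $\operatorname{Im}\Omega\ge k_0^2$.

Let $t=0$. The map $g\mapsto\int k^2g^{-1}d\mu\big/\int g^{-1}d\mu$ sends the continuous functions with values in $[k_0^2,1]$ to $2$-Lipschitz functions of the same kind. Schauder's theorem gives a fixed point, and rescaling it gives a solution.

If $g_1,g_2$ are two solutions, each value of $g_1/g_2$ is an average of $g_2/g_1$ against a measure of full support, and vice versa. Considering the larger of the maxima of these two ratios shows that both are identically $1$. ∎

For sequences in the upper half-plane, write $z_n\approx w_n$ if $|z_n-w_n|=o(\operatorname{Im}w_n)$. Equivalently, their hyperbolic distance tends to zero.

Let $s\sim\sigma_n/\sqrt{12}$ be the standard deviation of $e^{-\sigma_n\xi_{12}}$ divided by its mean. Let $\hat\xi_{ij}$ be $e^{-\sigma_n\xi_{ij}}$ standardized to have mean $0$ and variance $1$. Write $k_{ij}=k(x_i,x_j)$, and define $n\times n$ matrices by
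$$K=(k_{ij}),\qquad\Gamma=\operatorname{diag}(g(x_i)),\qquad V_{ij}=k_{ij}\hat\xi_{ij}/\sqrt n\quad(i\ne j),\qquad V_{ii}=0.$$
The two sources of randomness are handled separately.

**Proposition 4.2.** *In probability, $\mathbf 1^\top(K-is\sqrt n\,\Gamma)^{-1}\mathbf 1\approx m(s/\sqrt n)$.*

**Proposition 4.3.** *For each fixed $y>0$, in probability,*
$$\mathbf 1^\top(K+s\sqrt n\,V-isy)^{-1}\mathbf 1\approx\mathbf 1^\top(K-is\sqrt n\,\Gamma)^{-1}\mathbf 1.$$

*Proof of Theorem B.* The similarity matrix of $\widetilde Y_n$ is $\alpha_n\big(K+s\sqrt n\,V+(\alpha_n^{-1}-1)I\big)$. So $\alpha_n|\widetilde Y_n|=\Phi_n(U_n)$ almost surely, where
$$\Phi_n(z)=\mathbf 1^\top(K+s\sqrt n\,V-sz)^{-1}\mathbf 1,\qquad U_n=(1-\alpha_n^{-1})/s.$$
The variable $U_n$ depends only on $\xi_0$, so it is independent of $\Phi_n$. As a function of $\xi_0$ it converges in $C^1$ to $-\sqrt{12}(\xi_0+\frac32)$. Its law therefore converges in total variation to a uniform law.

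Both $\Phi_n$ and $z\mapsto\int(T-zg)^{-1}1\,d\mu$ map the upper half-plane into itself. The Schwarz–Pick lemma gives $m(\eta)\approx m(\eta')$ whenever $\eta/\eta'\to1$. The two propositions therefore give $\Phi_n(iy)\approx m(\eta_n)$ in probability. The limit law follows by applying Lemma 2.1 to $(\Phi_n-\operatorname{Re}m(\eta_n))/\operatorname{Im}m(\eta_n)$.

By convergence of types, $|\widetilde Y_n|\Rightarrow\mathrm{Cauchy}(\zeta)$ if and only if $m(\eta_n)\to\zeta$. Some admissible sequence satisfies $\eta_{n+1}/\eta_n\to1$. Convergence along that sequence implies $m(\eta)\to\zeta$, again by Schwarz–Pick. ∎

For both propositions, use admissibility to choose $\varepsilon_n=o(\sigma_n)$ such that $N=n\inf_x\mu(B(x,\varepsilon_n))$ satisfies $N/\log n\to\infty$. A maximal $2\varepsilon_n$-separated set gives a partition of $X$ into Borel *cells* of diameter at most $4\varepsilon_n$ and measure at least $N/n$. There are $o(n)$ cells.

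*Proof of Proposition 4.2.* Put $\eta=s/\sqrt n$ and $f=(T-i\eta g)^{-1}1$. This function is continuous, and
$$\operatorname{Im}m(\eta)=\eta\int g|f|^2d\mu\ge k_0^2\,\eta\|f\|^2.$$
We construct a trial vector for (2.1). All estimates below hold in probability.

Choose $\beta\to0$ with $\beta N/\log n\to\infty$, and put $n'=n-\lceil\beta n\rceil$. By Chernoff's bound, with probability tending to one every cell $S$ contains $n_S\ge\beta N/2$ of the points $x_i$ with $i>n'$. For $i\le n'$ put $v_i=f(x_i)/n'$. For $i>n'$ with $x_i\in S$, put $v_i=D_S/n_S$, where
$$D_S=\int_Sf\,d\mu-\sum_{j\le n',\,x_j\in S}v_j.$$
The measure $\rho=\sum_iv_i\delta_{x_i}-f\mu$ has mass zero on each cell. In particular $\mathbf 1^\top v=m(\eta)$.

Since $\mathbb E\sum_S|D_S|^2\le\|f\|^2/n'$, we have $\sum_{i>n'}|v_i|^2=o(\|f\|^2/n)$. Consequently
$$|v|^2=O(\|f\|^2/n),\qquad\sum_i|nv_i-f(x_i)|^2=o(n\|f\|^2).$$
The residual $r=\mathbf 1-(K-in\eta\Gamma)v$ has entries
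$$r_j=-\int k(x_j,\cdot)\,d\rho+i\eta g(x_j)\big(nv_j-f(x_j)\big).$$
Subtract from $k(x_j,\cdot)$ its $\mu$-average on each cell. This leaves the integral unchanged, and gives a kernel $\tilde k$ with $|\tilde k|\le4\varepsilon_n$. The integral is then the sum of
$$\frac1{n'}\sum_{l\le n'}\tilde k(x_j,x_l)f(x_l)-\int\tilde k(x_j,\cdot)f\,d\mu\qquad\text{and}\qquad\sum_{l>n'}\tilde k(x_j,x_l)v_l.$$
For the first expression, condition on $x_j$. For the second, condition also on the first $n'$ points and on the cells of the others. Apart from the term $l=j$, each is then a sum of independent centred terms. Both therefore have second moment $O(\varepsilon_n^2\|f\|^2/n)$.

As $\varepsilon_n^2=o(n\eta^2)$, it follows that $|r|^2=o(n\eta^2\|f\|^2)$. The inverse of $K-in\eta\Gamma$ has norm at most $1/(k_0^2n\eta)$. So both error terms in (2.1) are $o(\eta\|f\|^2)$, as required. ∎

*Proof of Proposition 4.3.* Condition on a sequence $(x_i)$ whose empirical measures converge weakly to $\mu$, as almost every sequence does. Expectations and norms $\|\cdot\|_p$ now refer to the noise alone. Constants may depend on $y$ and $p$.

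The $\hat\xi_{ij}$ have densities bounded above and below on a bounded interval, uniformly in $n$. We use two consequences.

- Each $\hat\xi_{ij}$ is a uniformly Lipschitz function of a Gaussian variable. By the Maurey–Pisier inequality [14], smooth functions of the noise satisfy $\|\Psi-\mathbb E\Psi\|_p\le C\||\nabla\Psi|\|_p$, and Lipschitz functions have sub-Gaussian tails.
- For a function of one $\hat\xi$, Taylor's formula gives $|\mathbb E\hat\xi\Psi-\mathbb E\Psi'|\le C\,\mathbb E|\Psi''|$, since the left side vanishes for affine $\Psi$.

Let $\hat K=K/(s\sqrt n)$. For $t\in[y/\sqrt n,1]$ put $G=(\hat K+V-it)^{-1}$. Write $G_{ab}=a^\top Gb$, with an index $j$ standing for the $j$-th basis vector. For real $b$ set
$$w(b)=\mathbb E\operatorname{Im}G_{bb}=t\,\mathbb E|Gb|^2.$$
Define
$$\Omega(x)=it+\frac1n\sum_jk(x,x_j)^2\,\mathbb EG_{jj},\qquad M=(\hat K-\Omega)^{-1},$$
where $\Omega$ also denotes $\operatorname{diag}(\Omega(x_j))$. Call $t$ *good* if
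$$\operatorname{Im}\Omega\ge k_0^2/2\qquad\text{and}\qquad|\mathbb EG_{ab}|\le(2/k_0)\,|a|\sqrt{w(b)}\quad\text{for all real }a,b.$$
The value $t=1$ is good, by Cauchy–Schwarz. In Steps 1–3 we assume that $t$ is good. All estimates are uniform in such $t$ and in the real vectors $a,b$.

**Step 1: moment bounds.** Differentiation in $V_{ij}=V_{ji}$ gives
$$\partial_{ij}G_{ab}=-G_{ai}G_{jb}-G_{aj}G_{ib}.$$
So the gradient of $G_{ab}$ in the $\hat\xi_{ij}$ has length at most $C|Ga||Gb|/\sqrt n$. In particular, $\log\operatorname{Im}G_{bb}$ is Lipschitz with constant $C/(t\sqrt n)\le C$. Hence
$$\||Gb|\|_p\le C\sqrt{w(b)/t},\qquad\|G_{ab}-\mathbb EG_{ab}\|_p\le C\sqrt{w(a)w(b)}.\tag{4.2}$$
Goodness gives $w(a)\le C|a|^2$, and therefore
$$\|G_{ab}\|_p\le C|a|\sqrt{w(b)}.\tag{4.3}$$
By linearity, (4.3) also holds for complex $a$.

For a set $I$ of indices, the gradient of $\frac1n\sum_{j\in I}G_{jj}$ has length at most $Cn^{-3/2}t^{-1}\|G\|_{\mathrm{HS}}$. So
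$$\Big\|\frac1n\sum_{j\in I}(G_{jj}-\mathbb EG_{jj})\Big\|_p\le Cn^{-1}t^{-3/2}\le Cn^{-1/4}.\tag{4.4}$$

**Step 2: $G$ is close to $M$.** Put $u=Ma$ and
$$\Delta=G_{ab}-M_{ab}=-u^\top(V+\Omega-it)Gb,\qquad S=\|\Delta\|_2+\sqrt{w(a)w(b)}.$$
By (4.2), $\|\Delta\|_p\le CS$. Let $u^j$ be the vector $(k_{ij}^2u_i)_i$, so that $|u^j|\le|u|$. In $\mathbb E|\Delta|^2$, apply the Taylor estimate to each term $\mathbb E[V_{ij}G_{jb}\overline\Delta]$. This gives
$$\mathbb E|\Delta|^2=\mathbb E\big[(T_1+T_2)\overline\Delta+T_3\big]+\mathcal R,$$
where
$$T_1=\frac1n\sum_j(G_{jj}-\mathbb EG_{jj})G_{u^jb},\qquad T_2=\frac1n\sum_jG_{u^jj}G_{jb},$$
$$T_3=\frac1n\sum_{i,j}k_{ij}^2u_iG_{jb}\,\overline{(G_{ai}G_{jb}+G_{aj}G_{ib})}.$$

The remainder $\mathcal R$ has two parts. One cancels the diagonal terms $i=j$, which we have included although $V_{ii}=0$. It is $O(n^{-1}|u|\sqrt{w(b)/t}\,S)$. The other is bounded by
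$$Cn^{-3/2}\sum_{i\ne j}|u_i|\,\mathbb E\big|\partial_{ij}^2(G_{jb}\overline\Delta)\big|.$$
Each term of this second derivative is $G_{ib}$ or $G_{jb}$ times a factor whose $L^2$ norm is at most $CS$, by (4.3) and Hölder's inequality. Since $\sum_j\|G_{jb}\|_2^2=w(b)/t$, Cauchy–Schwarz gives
$$|\mathcal R|\le C(nt)^{-1/2}|u|\sqrt{w(b)}\,S.$$
Cauchy–Schwarz, (4.2) and (4.3) also give
$$\|T_2\|_2\le C(nt)^{-1/2}|u|\sqrt{w(b)},\qquad\mathbb E|T_3|\le\frac{2|u|}n\,\mathbb E|Ga||Gb|^2\le Cn^{-1/4}|u|\sqrt{w(b)}\,S.$$

For $T_1$, fix $\varepsilon>0$ and partition $X$ into finitely many sets of diameter at most $\varepsilon$. Within each set, $u^j$ varies by at most $2\varepsilon|u|$. Replace it by a single vector on each set, and use (4.3) and (4.4). We get $\|T_1\|_2\le(C\varepsilon+C_\varepsilon n^{-1/4})|u|\sqrt{w(b)}$.

Altogether $\|\Delta\|_2^2\le o(1)|u|\sqrt{w(b)}\,S$, and so
$$\|\Delta\|_2\le o(1)\big(|u|+\sqrt{w(a)}\big)\sqrt{w(b)}.$$
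We also have
$$\operatorname{Im}M_{aa}=u^*(\operatorname{Im}\Omega)u\ge\tfrac12k_0^2|Ma|^2.\tag{4.5}$$
Taking $a=b$ now shows that $w(b)=(1+o(1))\operatorname{Im}M_{bb}$. Hence
$$\|G_{ab}-M_{ab}\|_2=o(1)\sqrt{\operatorname{Im}M_{aa}\operatorname{Im}M_{bb}}.\tag{4.6}$$
Combining (4.5) and (4.6) with $\|M\|\le2/k_0^2$ gives
$$|\mathbb EG_{ab}|\le\big(\sqrt2/k_0+o(1)\big)|a|\sqrt{w(b)}.\tag{4.7}$$

**Step 3: identifying $\Omega$.** Replace each $x_j$ by a fixed point of its cell. This turns $\hat K$ into a symmetric matrix $\hat K'$ of rank $o(n)$, with
$$\|\hat K-\hat K'\|_{\mathrm{HS}}\le8\varepsilon_n\sqrt n/s=o(\sqrt n).$$
The matrix $(\hat K'-\Omega)^{-1}+\Omega^{-1}$ has bounded norm and rank $o(n)$. The resolvent identity therefore gives $\|M+\Omega^{-1}\|_{\mathrm{HS}}=o(\sqrt n)$. With (4.6), this shows that, uniformly in $x$,
$$\Omega(x)=it-\frac1n\sum_j\frac{k(x,x_j)^2}{\Omega(x_j)}+o(1).$$
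By (4.3), the functions $\Omega$ are uniformly bounded and uniformly Lipschitz. So the pairs $(t,\Omega)$ form a precompact family, and every limit as $n\to\infty$ solves (4.1). Lemma 4.1 gives $\operatorname{Im}\Omega\ge k_0^2-o(1)$. It also gives $\Omega\to ig$ uniformly if $t\to0$.

**Step 4: conclusion.** By (4.7) and Step 3, for large $n$ every good $t$ satisfies both defining inequalities with strictly better constants. For fixed $n$, the optimal constants depend continuously on $t$. Since $t=1$ is good, every $t\in[y/\sqrt n,1]$ is good.

Take $t=y/\sqrt n$. By (4.6), $G_{\mathbf1\mathbf1}\approx M_{\mathbf1\mathbf1}$ in probability. Put $M'=(\hat K-i\Gamma)^{-1}$. Then
$$|M_{\mathbf1\mathbf1}-M'_{\mathbf1\mathbf1}|\le\|\Omega-i\Gamma\|\,|M\mathbf 1|\,|M'\mathbf 1|=o(1)\sqrt{\operatorname{Im}M_{\mathbf1\mathbf1}\operatorname{Im}M'_{\mathbf1\mathbf1}},$$
by (4.5) and its analogue for $M'$. So $M_{\mathbf1\mathbf1}\approx M'_{\mathbf1\mathbf1}$. Dividing by $s\sqrt n$ proves the proposition. ∎

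## 5. Generic magnitude extends magnitude, and need not be real

*Proof of Theorem C (1) and (2).* Put $\mu'=\mu/g$, and let $T'$ be the operator with kernel $k$ on $L^2(\mu')$. Let $\nu$ be the spectral measure of the constant function $1$ for $T'$. The substitution $f\mapsto gf$ shows that
$$m(\eta)=\int\frac{d\nu(\lambda)}{\lambda-i\eta}.$$

(1) Every measure $f\mu'$ is a weak limit of finitely supported signed measures of bounded total variation. Conversely, since $\mu'$ has full support, every finitely supported signed measure is such a limit of measures $f\mu'$. Hence $T'\ge0$, and
$$\int\frac{d\nu(\lambda)}\lambda=\sup_{f\text{ real}}\big(2\langle f,1\rangle-\langle T'f,f\rangle\big)=\sup_{Y\subseteq X\text{ finite}}|Y|=|X|.$$
Dominated convergence gives $m(\eta)\to|X|$.

(2) Write $w=f\mu'$ with $f\in L^2(\mu')$, so that $T'f=1$. If $\nu_f$ is the spectral measure of $f$, then
$$m(\eta)=\int\frac{\lambda^2}{\lambda-i\eta}\,d\nu_f(\lambda)\longrightarrow\int\lambda\,d\nu_f(\lambda)=\langle T'f,f\rangle=w(X).\qquad∎$$

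*Proof of Theorem C (3).* We use $Q,v,\Pi,r,\ell,b,B$ as in Section 3. The inverse of $T-i\eta g$ has norm $O(1/\eta)$. By (2.1), it suffices to find functions $f=f_\eta$ with
$$\|f\|=O(\eta^{-1/2}),\qquad\|1-(T-i\eta g)f\|=o(\eta^{1/2}),\qquad\int f\,d\mu\to\zeta_L.\tag{5.1}$$

Write $d\mu=p_a(x)\,dx$ on leg $a$. The function $F$ associated with $f\mu$ satisfies $F_a'=-fp_a/x$ and $F(R)=0$. This identifies $L^2(\mu)$ with the space of $H^1$ functions vanishing at $R$, and $\|f\|\asymp\|F'\|_{L^2}$. If a test function $h$ corresponds to $H$, then (3.1) gives
$$\int\big(1-(T-i\eta g)f\big)h\,d\mu=(1-\ell(F))\ell(H)+b(H)-B(F,H)+i\eta\int(WF')^\top H'\,dx.\tag{5.2}$$
Here $W=\operatorname{diag}(x^2g/p_a)$ is positive and Lipschitz.

Put $W_*=W(\sqrt2)$ and $\beta=v^\top\mathbf 1$. Define $\epsilon>0$ by $2\epsilon^3=\eta\,v^\top W_*v$, and let
$$\Phi(r)=\frac i2\int_0^\infty\exp\big(-ir\tau-\epsilon^3\tau^3/3\big)\,d\tau.$$
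This entire function satisfies $2r\Phi+2i\epsilon^3\Phi''=1$. Scaling and integration by parts give $|\Phi^{(j)}(r)|\le C_j(\epsilon+|r|)^{-j-1}$ for $\operatorname{Im}r\le0$. For $\operatorname{Im}r<0$ we have $\Phi(r)\to1/(2r)$ as $\eta\to0$.

The matrix $Q^{-1}\Pi$ extends smoothly across $r=0$. Set
$$F=Q^{-1}\Pi\mathbf 1+\beta\Phi v-i\eta\beta\Phi''Q^{-1}\Pi W_*v.$$
Then $QF=\mathbf 1-i\eta\beta\Phi''W_*v$. In particular $\ell(F)=1+O(\eta)$, by (3.2). After one integration by parts, the right side of (5.2) becomes
$$i\eta\int\big(WF'-\beta\Phi'W_*v\big)^\top H'\,dx+O(\eta)|H(1)|.$$
The vector in parentheses is $O(1+|r\Phi'|+\eta|\Phi''|+\eta|\Phi'''|)=O((\epsilon+|r|)^{-1})$. So the whole expression is $O(\eta^{5/6})\|H'\|_{L^2}$. Also $F'=O((\epsilon+|r|)^{-2})$, so $\|F'\|_{L^2}=O(\eta^{-1/2})$.

To make $F$ vanish at $R$, subtract $F(R)\max(0,1-(R-x)/\epsilon^2)$. This correction is bounded, is supported on an interval of length $\epsilon^2$, and has derivative of $L^2$ norm $O(1/\epsilon)$. It changes (5.2) by $O(\eta^{2/3})\|H'\|_{L^2}$ and changes $b(F)$ by $o(1)$. The first two conditions of (5.1) follow.

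Finally, $\int f\,d\mu=\ell(F)+b(F)$. The term containing $\Phi''$ contributes $O(\eta\epsilon^{-2})\to0$. In the integral of $\Phi$, move the path below $r=0$ and let $\eta\to0$. Along that path,
$$\int f\,d\mu\longrightarrow1+\int_1^R\Big(\mathbf 1^\top Q^{-1}\Pi\mathbf 1+\frac{\beta^2}{2r}\Big)dx=1+\int_1^R\mathbf 1^\top Q^{-1}\mathbf 1\,dx=\zeta_L.\qquad∎$$
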